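# The Score Complexity of Robust Patrol Planning with Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong et al. (2025) plan ranger patrols against the worst distribution in a KL ball around a diffusion model of poaching. We ask how many evaluations of the model any method needs for this task. We assume snare counts in $\{0,\dots,m\}$ at $K$ targets, exact scores and unlimited computation, and we take the worst case over the model.

For their wildlife utility in its concave regime, fix the budget, a radius $\rho\le1$ and a sufficiently small accuracy $\epsilon$. The number of score queries is then polynomial in $K$ if $m\le2$, and is $2^{\Theta(K)}$ if $m\ge3$. This threshold reflects a general law. For any utility that is a sum over targets, let $D$ be its distance from the spherical quadratics. Evaluating a patrol takes $\exp(\Theta(\rho D/\epsilon))$ queries up to polynomial factors, provided $\epsilon$ lies between $\rho$ times the largest range of one target and a small multiple of $D$. For general concave, Lipschitz utilities in $[0,M]$ and $\epsilon\le M/2$, the worst-case cost of planning is $e^{\rho M/\epsilon}$ up to polynomial factors, which plain importance sampling attains. The lower bounds use no complexity assumption.

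## 1 Introduction

A defender in green security allocates patrols using an imperfect forecast of illegal activity. Kong et al. (2025) represent the forecast by a diffusion model and guard against every distribution within KL divergence $\rho$ of it. Their algorithm, DiffOracle, combines double oracle iterations with a twisted sequential Monte Carlo (SMC) sampler. They show that it stops after finitely many samples and returns an approximate equilibrium with high probability.

However, their sample sizes contain an unspecified constant from the SMC error bound, so the cost of the method is unknown. There is reason to hope that it is small. A KL adversary exploits rare scenarios, which independent samples miss, and scores allow a sampler to steer toward them. For utilities linear in the scenario, steering takes polynomial time (Moitra et al., 2026a).

In this work, we determine how much steering can help. We count score evaluations and allow every algorithm, including those that never compute the adversary's response.

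Two difficulties arise. First, an exact score depends on every scenario, however rare, so a small probability does not suffice to hide one. Second, a defender might find a good patrol without detecting the hidden scenario. We address the first by surrounding it with harmless scenarios of random probability. For the second, we show that a rare loss in one part of the park can change the right patrol in another part.

Our contributions are the following. (1) **A Threshold for the Wildlife Model:** For the concave wildlife utility with budget $B$, the exponent of the planning cost is $0$ for $m=1$, $\Theta(\rho B/\epsilon)$ for $m=2$, and $\Theta(\min\{K,\rho K/\epsilon\})$ for $m\ge3$, in the parameter ranges of Theorem 3. (2) **A Formula for Separable Utilities:** We determine, up to absolute constants, the exponent for evaluating any sum over targets, in the accuracy range stated above (Theorems 1 and 2). (3) **Optimality of Importance Sampling:** For general concave utilities, exact scores improve on importance sampling by at most polynomial factors in the worst case, and the same holds for the SMC constant (Theorem 4 and Corollary 1).

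## 2 Related Works

**Steering Diffusion Models.** DiffOracle adapts the sampler of Wu et al. (2023). Bruna and Han (2024) and Moitra et al. (2026a,b) give efficient samplers for special tilts, including linear ones, and our upper bound builds on this idea. Hardness results for tilting (Gupta et al., 2024; Bruna and Han, 2024; Moitra et al., 2026a) concern sampling and rest on computational assumptions. The hard instance of Moitra et al. (2026a) has a known prior, so it needs no queries. Xun and Price (2026) prove query lower bounds for untilted sampling with approximate scores. Our bounds are unconditional, allow exact scores and concern the final decision.

**Distributionally Robust Optimization.** The closest result is due to Li (2026), whose bounds imply that estimating a KL-robust expectation takes $\exp(\Theta(\rho M/\epsilon))$ independent samples, up to polynomial factors. Scores can simulate samples and can be exponentially more useful, so that lower bound does not apply here. We use the KL dual of Hu and Hong (2013), truncated as in Li (2026). Brenner and Amin (2026) study adaptive importance sampling around a learned model.

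**Double Oracle.** Zhang and Sandholm (2024) prove exponential lower bounds on its number of iterations. Our bounds do not depend on the game solver.

**Lower Bound Techniques.** The Gaussian argument in Proposition 2 follows the adaptive sensing literature (Arias-Castro, 2012; Price and Woodruff, 2013). Lemma 3 is a discrete inequality in the style of Whitney (1957), motivated by the description of orthogonally additive functions (Gudder and Strawther, 1975). Theorem 4 uses the counting method of Warren (1968).

## 3 Preliminaries on Diffusion Model

Let $p$ be a distribution on count vectors $z\in\mathcal Z=\{0,\dots,m\}^K$, with the context held fixed. Its noised version is $p_v=p*\mathcal N(0,vI)$. A **score query** at $y\in\mathbb R^K$ and $v>0$ returns the exact vector
$$\nabla\log p_v(y)=(\mathbb E[z\mid y]-y)/v.$$
This describes a perfectly trained model. Section 5.5 transfers the results to a reverse process with finitely many steps.

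**Generating Function.** For $w\in(0,\infty)^K$ and $t>0$, write $w^z=\prod_jw_j^{z_j}$ and
$$G_p(w,t)=\sum_zp(z)\,w^zt^{\|z\|^2},\qquad p^{w,t}(z)=\frac{p(z)\,w^zt^{\|z\|^2}}{G_p(w,t)}.$$
The posterior of $z$ given $y$ is $p^{w,t}$ with $w_j=e^{y_j/v}$ and $t=e^{-1/(2v)}<1$.

## 4 Problem Formulation

Patrols lie in $\mathcal X=\{x\ge0:\sum_jx_j\le B\}$. The utility $u(x,z)\in[0,M]$ is known. It is concave and differentiable in $x$, with $\|\nabla_xu\|\le\ell$. For $f:\mathcal Z\to\mathbb R$ and $\rho>0$, define
$$R_p(f)=\min\{\mathbb E_\tau f:\ D_{\rm KL}(\tau\|p)\le\rho\}.$$
A mixed patrol $\pi$ has robust value $R_p(\pi)=R_p(\mathbb E_{x\sim\pi}u(x,\cdot))$. Its *regret* is $\max_{\pi'}R_p(\pi')-R_p(\pi)$. The defender's strategy in an $\epsilon$-equilibrium has regret at most $2\epsilon$.

**Score Complexity.** Let $0<\epsilon\le M$. We write $Q_{\rm plan}$ for the least positive number of queries with which some algorithm, for every $p$, outputs a patrol of regret at most $\epsilon$ with probability at least $2/3$. We define $Q_{\rm eval}(f)$ in the same way for estimating $R_p(f)$ within $\epsilon$. Algorithms may be randomized and adaptive, and may perform any measurable computation.

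Unless its arguments are shown, $\mathrm{poly}$ denotes a polynomial in $K,m,\rho,1/\rho,M/\epsilon$ and $\ell B/\epsilon$. The last argument is omitted for evaluation. The letters $c,C$ denote positive constants.

**Wildlife Utility.** Kong et al. use the surviving population
$$u(x,z)=\sum_{j=1}^K\max\{N_j-e^{-\theta x_j}g(z_j),\,0\},\qquad g(z)=\alpha e^{\psi z},\tag{1}$$
where $\alpha,\psi,\theta>0$. We assume $N_j\ge g(m)$, so that the truncation is inactive and $u$ is concave, as their analysis requires. After subtracting a constant, we may take $M=Kg(m)$.

## 5 Score Complexity of Robust Planning

Section 5.1 gives the upper bound, and Section 5.2 gives the tool behind the lower bounds. Sections 5.3–5.5 apply them to separable utilities, the wildlife utility and general utilities.

### 5.1 Spherical tilts

**Definition 1.** A *spherical quadratic* is a function $q(z)=a_0+\langle a,z\rangle+a_*\|z\|^2$, where $a_*$ may have either sign. Writing $\operatorname{osc}$ for maximum minus minimum on $\mathcal Z$, set
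$$D(f)=\min_q\operatorname{osc}(f-q).$$

Tilting $p$ by a spherical quadratic gives some $p^{w,t}$. All such tilts are cheap.

**Proposition 1.**

- (a) A score and its Jacobian can be computed from $K^2(m+1)^2$ evaluations of $G_p$.
- (b) Any value $G_p(w,t)$, including for $t\ge1$, can be computed from $O(K^2m^3)$ scores.
- (c) One can sample $p^{w,t}$ within total variation $\eta$ using $O(K^2m^2\log(4K/\eta))$ evaluations of $G_p$.

*Proof.* See Appendix A.

Our lower bounds are proved for evaluations of $G_p$. They therefore also cover the Jacobians used in guidance.

**Theorem 1.** Let $D=\sup_xD(u(x,\cdot))\le M$. Then $Q_{\rm plan}\le\mathrm{poly}\cdot e^{\rho D/\epsilon}$. Likewise, $Q_{\rm eval}(f)\le\mathrm{poly}\cdot e^{\rho D(f)/\epsilon}$ for every $f:\mathcal Z\to[0,M]$.

*Proof.* See Appendix B.

The algorithm uses importance sampling from a spherical tilt. Using $p$ itself as the proposal gives the bound $\mathrm{poly}\cdot e^{\rho M/\epsilon}$.

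### 5.2 Hiding a rare scenario

Fix disjoint nonempty sets $A,H\subset\mathcal Z$, a point $z^\circ\in A$ and a weight $W\ge0$. Put $\kappa=\sqrt{2\ln(200|A|)}$. A **null law** is the normalization of a measure
$$\mu=W\delta_{z^\circ}+\sum_{a\in A}\mu_a\delta_a,\qquad 0<\mu_a<2\kappa.$$
For $h\in H$, an **$h$-law** is the normalization of $\mu+\delta_h$.

**Definition 2.** For a linear space $V$ of functions on $\mathcal Z$, let
$$\operatorname{lev}_V(h)=\sup\Big\{\phi(h)^2:\ \phi\in V,\ \sum_{a\in A}\phi(a)^2\le1\Big\}.$$
We say $H$ is *$Q$-hidden* in $A$ if, whenever $V$ is spanned by at most $Q$ functions $z\mapsto w^zt^{\|z\|^2}$, at most $|H|/100$ points of $H$ have $\operatorname{lev}_V(h)>10^{-4}$.

**Proposition 2.** Suppose $H$ is $(Q+1)$-hidden in $A$ and an algorithm evaluates $G_p$ at most $Q$ times. There is a mixture $P$ of its output distributions on null laws with the following property. For any sets of outputs $(E_h)_{h\in H}$, some $h$-law makes the output lie in $E_h$ with probability at least
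$$\frac1{|H|}\sum_{h'\in H}P(E_{h'})-0.04.$$

*Proof.* See Appendix C.

Call a problem *separated* if some set $E$ contains every correct output for every null law, and no correct output for any $h$-law. Taking $E_h=E$ shows that $Q$ evaluations cannot solve a separated problem with probability $2/3$.

### 5.3 Separable utilities

When the utility is a sum over targets, every mixed patrol induces a function $f(z)=\sum_jf_j(z_j)$. Here spherical tilts already achieve the best exponent up to a constant.

**Theorem 2.** There is an absolute constant $c>0$ with the following property. Let $K\ge2$, let $f=\sum_jf_j(z_j)$ take values in $[0,M]$, and suppose $\operatorname{osc}f_j\le\omega$ for all $j$. If $\epsilon\le cD(f)$, then
$$Q_{\rm eval}(f)\ge\frac1{\mathrm{poly}}\exp\Big(c\min\Big\{\frac{\rho D(f)}\epsilon,\frac{D(f)}\omega\Big\}\Big).$$
In particular, for $\rho\omega\le\epsilon\le cD(f)$, the complexity is $\exp(\Theta(\rho D(f)/\epsilon))$ up to polynomial factors.

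*Proof.* The full proof is in Appendix D. It has three steps.

- **Step 1:** We arrange scenarios in a square array on which every query has rank one. This hides the diagonal.
- **Step 2:** We use a code to make $f$ smaller on the diagonal than elsewhere.
- **Step 3:** We pair the targets so that this gap is a constant fraction of $D(f)$.

### 5.4 The wildlife utility

**Theorem 3.** Consider (1) with $N_j\ge g(m)$ and $\rho\le1$. Constants may depend on $\alpha,\psi,\theta,m$.

- **Item 1:** If $m=1$, then $Q_{\rm plan}\le\mathrm{poly}$.
- **Item 2:** If $m=2$, then $Q_{\rm plan}\le\mathrm{poly}\cdot e^{C\rho B/\epsilon}$. If also $\epsilon\le cB$ and $K\ge C(B+B^2)/\epsilon$, then $Q_{\rm plan}\ge e^{c\rho B/\epsilon}/\mathrm{poly}$.
- **Item 3:** If $m\ge3$, then $Q_{\rm plan}\le\mathrm{poly}\cdot e^{C\min\{K,\rho K/\epsilon\}}$. If also $B\le cK$ and $\epsilon\le cB\sqrt\rho$, then
$$Q_{\rm plan}\ge e^{c\min\{K,\rho K/\epsilon\}}/\mathrm{poly}.$$

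*Proof.* See Appendix E.

On $\{0,1,2\}$ the function $g$ is quadratic, so only patrol effort moves the utility away from the spherical quadratics. On $\{0,1,2,3\}$ it is not quadratic, and unpatrolled targets contribute as well. For comparison, the forecasting experiments of Kong et al. restrict counts to $[0,3]$.

### 5.5 General utilities and the SMC constant

**Theorem 4.** Let $\epsilon\le M/2$ and $\Gamma=\rho M/\epsilon\ge1$. There is a game with $m=B=1$, at most $2\Gamma$ targets and a utility in $[0,M]$ that is affine in $x$, for which
$$Q_{\rm plan}\ge e^{\Gamma}/\mathrm{poly}(\Gamma).$$

*Proof.* See Appendix F.

This matches Theorem 1, including the constant in the exponent.

Kong et al. center their ball at the output of a finite Gaussian chain. Let $\hat p$ be the law of $z^0$ under
$$z^T\sim\mathcal N(0,T\beta^2I),\qquad z^{k-1}\sim\mathcal N\big(z^k+\beta^2\nabla\log p_{v_0+k\beta^2}(z^k),\ \beta^2I\big).$$
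This is their chain with exact scores for the slightly smoothed counts $p_{v_0}$.

**Proposition 3.** For every $\Lambda\ge2$ there are $v_0,\beta,T$ with $1/v_0,1/\beta,T\le\mathrm{poly}(K,m,\Lambda)$ such that, for every $p$ and every $\Lambda$-Lipschitz $F:\mathbb R^K\to[0,\Lambda]$,
$$|\ln\mathbb E_{\hat p}e^{-F}-\ln\mathbb E_pe^{-F}|\le1/\Lambda.$$
Consequently, suppose $u$ is extended to real $z$ with values in $[0,M]$ and Lipschitz constant $M\,\mathrm{poly}(K)$. For $0<\eta\le M$, a chain of length $\mathrm{poly}(K,m,\rho,1/\rho,M/\eta)$ gives $|R_{\hat p}(\pi)-R_p(\pi)|\le2\eta$ for all $\pi$.

Thus a planning lower bound at accuracy $\epsilon+4\eta$ also holds at accuracy $\epsilon$ for the ball around $\hat p$.

Proposition 5.3 of Kong et al. bounds the mean squared error of $N$ SMC particles by $C'M^2/N$. The sample sizes in their Theorem 5.2 are proportional to $C'$.

**Corollary 1.** Let $\gamma M\ge1$. There are a smooth $f$ with values in $[0,M]$ and a chain with $T=\mathrm{poly}(\gamma M)$ steps for which the following holds. Suppose an estimator of $\mathbb E_\tau f$, where $\tau\propto\hat p\,e^{-\gamma f}$, uses $O(NT)$ scores and Jacobians. If its mean squared error is at most $C'M^2/N$ for all $N$ and $p$, with $C'\ge1$, then
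$$C'\ge e^{\gamma M}/\mathrm{poly}(\gamma M).$$

*Proofs.* See Appendix G.

Self-normalized importance sampling achieves $C'=4e^{\gamma M}$ (Agapiou et al., 2017, Theorem 2.1).

## 6 Conclusion

We bounded from both sides the number of exact scores needed for KL-robust patrol planning. In the stated ranges, the exponent for evaluating a separable utility is set by its distance from the spherical quadratics, and planning in the wildlife model becomes exponential in park size at three snares per cell. A polynomial guarantee for DiffOracle, or for any replacement, therefore needs further assumptions on the poaching distribution.

The results are worst-case and asymptotic, and the upper bounds count queries rather than time. They do not conflict with good performance on small parks. The optimal constants in the exponents of Theorems 2 and 3 remain open.

# Appendix

## A Proof of Proposition 1

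Write $G=G_p$.

**(a)** The score and its Jacobian are determined by the first two posterior moments, $w_j\partial_jG/G$ and $(w_j\partial_j)(w_l\partial_l)G/G$. Since $G$ has degree at most $m$ in each $w_j$, we obtain them by interpolation on an $(m+1)\times(m+1)$ grid for each pair $j,l$.

**(b)** A nonzero polynomial $P$ of degree at most $d$ with nonnegative coefficients is determined up to scale by $P'/P$ at $2d$ positive points. Indeed, for two candidates, $P_1'P_2-P_1P_2'$ has degree below $2d$ and must vanish identically.

For $t<1$, a score gives $\partial_j\ln G$. Hence $2m$ queries determine $G$ up to scale along a coordinate line. Changing one coordinate at a time gives $G(w,t)/G(\mathbf1,t)$ with $2Km$ queries. The $K$ lines through $\mathbf1$ also give, at $(\mathbf1,t)$, the value
$$t\,\partial_tG/G=\sum_j(w_j\partial_j)^2G/G.$$
The degree in $t$ is at most $d=Km^2$. Thus $2d$ values of $t<1$ determine $G(\mathbf1,\cdot)$ up to scale, and $G(\mathbf1,1)=1$ fixes the scale. Finally, $d+1$ values of $t<1$ determine $G(w,\cdot)$.

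**(c)** We simulate Gaussian observations, as in stochastic localization (El Alaoui and Montanari, 2022). Let $Z\sim p^{w,t}$, $\delta=1/(Km)$ and $Y_i=\delta Z+\xi_i$, with independent standard Gaussian vectors $\xi_i$. After any number of observations the posterior is $p^{w',t'}$ for known $w',t'$. The next observation has density
$$\varphi(y)\,G(w'e^{\delta y},t'e^{-\delta^2/2})/G(w',t'),$$
where $\varphi$ denotes the standard Gaussian density.

This is an average of the densities $\varphi(y-\delta z)$, so it is at most $\prod_j\max_{0\le a\le1/K}\varphi(y_j-a)$. The envelope has integral $(1+1/(K\sqrt{2\pi}))^K<2$. Rejection sampling therefore accepts with probability at least $1/2$, at one new evaluation per trial.

Generate $n=\lceil8\delta^{-2}\ln(4K/\eta)\rceil$ observations and round $\sum_iY_i/(n\delta)$ to $\mathcal Z$. The result differs from $Z$ with probability at most $2Ke^{-n\delta^2/8}\le\eta/2$. By Hoeffding's inequality, $8n$ trials suffice except with probability $e^{-2n}\le\eta/2$. ∎

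## B Proof of Theorem 1

By concavity, a pure patrol is optimal. KL duality (Hu and Hong, 2013) states that $R_p(x)=\sup_{\lambda>0}F_\lambda(x)$, where
$$F_\lambda(x)+\lambda\rho=-\lambda\ln\mathbb E_pe^{-u(x,z)/\lambda}=\min_\tau\{\mathbb E_\tau u(x,z)+\lambda D_{\rm KL}(\tau\|p)\}.\tag2$$
The last expression lies in $[0,M]$, is concave in $x$ and is nondecreasing in $\lambda$. So values $\lambda>M/\rho$ can be ignored, and raising $\lambda$ by $a$ lowers $F_\lambda$ by at most $a\rho$.

Put $\Gamma=\rho M/\epsilon$ and $\eta=\epsilon/(8(\Gamma+2))$. Let $\lambda_i=(\epsilon-8\eta+i\eta)/\rho$ for $0\le i\le\lceil M/\eta\rceil$. Rounding $\lambda$ up to this grid gives
$$R_p(x)-\epsilon+8\eta\le\max_iF_{\lambda_i}(x)\le R_p(x).\tag3$$
Moreover, $D/\lambda_i\le(\rho D/\epsilon)(1+1/(\Gamma+1))\le\rho D/\epsilon+1$.

Fix $x$ and $\lambda=\lambda_i$. Choose a spherical quadratic with $0\le u(x,\cdot)-q\le D$. Write $e^{-q/\lambda}=a\,w^zt^{\|z\|^2}$ and $\phi=e^{-(u-q)/\lambda}\in[e^{-D/\lambda},1]$. With $\mathbb E$ denoting expectation under $p^{w,t}$,
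$$\mathbb E_pe^{-u/\lambda}=a\,G_p(w,t)\,\mathbb E\phi,\qquad\nabla F_\lambda=\frac{\mathbb E[\phi\nabla_xu]}{\mathbb E\phi},\qquad\mathbb E\phi^2\le e^{D/\lambda}(\mathbb E\phi)^2.$$
By Chebyshev's inequality, $\mathrm{poly}\cdot e^{D/\lambda}$ samples estimate $F_\lambda$ within $\eta$ and its gradient within $\eta/(2B)$, with any inverse polynomial failure probability. Proposition 1 supplies each sample at polynomial cost, even with exponentially small sampling error.

For each $i$, projected gradient ascent with these estimates finds a $2\eta$-maximizer of $F_{\lambda_i}$ in $O(1+(\ell B/\eta)^2)$ steps. Output the candidate with the largest estimated value. It loses at most $4\eta$ against $\max_{i,x}F_{\lambda_i}(x)$, so its regret is at most $\epsilon$ by (3). A union bound covers all estimates. For evaluation, output the largest estimate of $F_{\lambda_i}$. ∎

## C Proof of Proposition 2

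Let $\mu_a=\kappa+\xi_a$, with independent standard Gaussians $\xi_a$. Run the algorithm on $\mu$ or on $\mu+\delta_h$, and call the resulting laws $P_0$ and $P_h$. First give it the total mass, which is one query with $w=\mathbf1$ and $t=1$. Answer later queries without normalization. It can then compute $G_p$ whenever the weights are positive. On invalid answers we stop it within its query budget.

Fix $h$ and the algorithm's random seed. Halt the run just before a query would raise $\operatorname{lev}_V(h)$ above $10^{-4}$, where $V$ is the span of the queries. Until then, every $\phi\in V$ that vanishes on $A$ also vanishes at $h$, and carries no information.

Apply Gram–Schmidt in $\ell^2(A)$ to the queries. This gives orthonormal $\phi_1,\phi_2,\dots$, each determined by earlier answers. After subtracting known terms, the answers are
$$\sum_{a\in A}\phi_i(a)\xi_a+b\,\phi_i(h),$$
with $b=0$ under $P_0$ and $b=1$ under $P_h$. Given the past, this has law $\mathcal N(b\phi_i(h),1)$. Since $\sum_i\phi_i(h)^2=\operatorname{lev}_V(h)$, the chain rule bounds the KL divergence between the halted transcripts by $10^{-4}/2$. Pinsker's inequality gives
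$$P_h(E_h)\ge P_0(E_h)-P_0(\text{halt for }h)-0.005.$$
Every run under $P_0$ halts for at most $1\%$ of the points $h$. Averaging over $h$ and the seed therefore loses at most $0.015$.

Finally, condition on $\max_a|\xi_a|<\kappa$, an event of probability at least $0.99$. This changes each probability by at most $0.01$. Take $P$ to be the conditioned output law under $P_0$. ∎

## D Proof of Theorem 2

A *rectangle* on a pair of targets consists of four distinct points $\mathbf o+s\mathbf a+s'\mathbf b\in\{0,\dots,m\}^2$, where $s,s'=\pm1$ and $\mathbf a\perp\mathbf b$. Take rectangles on $r$ disjoint pairs and distinct codewords $c^1,\dots,c^n\in\{\pm1\}^r$. Let $z_{ij}$ use the signs $(c^i_e,c^j_e)$ on pair $e$, and be zero elsewhere. Set
$$A=\{z_{ij}:i\ne j\},\qquad H=\{z_{ii}\}.$$

**Lemma 1.** Given a code of size $n_0$ and $L>0$, keep
$$n=\min\big\{n_0,\ \lfloor(e^L/(6+12/\rho))^{1/3}\rfloor\big\}$$
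codewords, and suppose $n\ge2$. Let $W=6\kappa n^2/\rho$ and $z^\circ\in A$.

1. $H$ is $\lfloor n/(2\cdot10^6)\rfloor$-hidden in $A$.
2. Every null law or $h$-law has $p(z^\circ)\ge e^{-\rho/2}$. Every $h$-law has $e^{-L}\le p(h)\le\rho/72$.
3. If $L=\rho/(2\chi)$ with $0<\chi\le1$, then $(1-\chi)\delta_{z^\circ}+\chi\delta_h$ lies in the KL ball of every $h$-law.

*Proof.* Write $z_{ij}=\mathbf o+\mathbf a_i+\mathbf b_j$. Since $\langle\mathbf a_i,\mathbf b_j\rangle=0$ for all $i,j$, every query function is a rank-one matrix on the array. If $V$ is spanned by $Q$ queries, the columns of all its matrices lie in one subspace of $\mathbb R^n$ of dimension at most $Q$.

Let $\Pi$ be the orthogonal projection onto this subspace. Cauchy–Schwarz on column $i$ gives, for $\phi\in V$,
$$\phi(z_{ii})^2\le\Pi_{ii}\Big(\phi(z_{ii})^2+\sum_{k\ne i}\phi(z_{ki})^2\Big).$$
So $\operatorname{lev}_V(z_{ii})>10^{-4}$ forces $\Pi_{ii}>1/10001$. As $\operatorname{tr}\Pi\le Q$, this happens for at most $10001Q$ indices, which proves part 1.

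The mass other than $W$ is at most $3\kappa n^2$, and $3\le\kappa\le2n$. Hence $p(z^\circ)\ge1/(1+\rho/2)$ and $72/\rho\le1/p(h)\le(6+12/\rho)n^3$. This proves part 2. By convexity, the divergence in part 3 is at most $\rho/2+\chi L=\rho$. ∎

A separated problem on this array therefore needs $n/\mathrm{poly}$ score queries. When $n$ is bounded by a constant, this bound is trivial after enlarging the polynomial, so we assume below that $n$ is large.

On the rectangles, a separable function has the form
$$f=f_0+\sum_e(b_es_e+b'_es'_e-d_es_es'_e).$$
We may assume $d_e>0$, by reversing signs and discarding pairs with $d_e=0$.

**Lemma 2.** Suppose $f\in[0,M]$ and $d_e\le\omega$, and let $S=\sum_ed_e$. There is a code of size at least $\lfloor e^{S/(16\omega)}\rfloor/\lceil8M/S\rceil^2$ for which $\min_Af-\max_Hf\ge S/4$. The same gap holds for its subcodes.

*Proof.* Draw $\lfloor e^{S/(16\omega)}\rfloor$ uniform codewords. By Hoeffding's inequality, a given pair has $\sum_ed_ec^i_ec^j_e>S/2$ with probability at most $e^{-S/(8\omega)}$. Some draw therefore has no such pair, and its codewords are distinct.

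Each of $f_0+\langle b,c^i\rangle$ and $f_0+\langle b',c^i\rangle$ is an average of values of $f$, so it lies in $[0,M]$. Divide this range into $\lceil8M/S\rceil$ equal intervals and keep the most populous pair of intervals. For $i\ne j$ and any $k$, we then have
$$f(z_{ij})-f(z_{kk})\ge-S/8-S/8-S/2+S=S/4.\qquad∎$$

**Lemma 3.** For $f$ as in Theorem 2, there are rectangles on disjoint pairs with $d_e\le\omega$ and $S\ge D(f)/256$.

*Proof.* If $m=1$, then $D(f)=0$, so let $m\ge2$. Write $\Delta_a\phi(z)=\phi(z+a)-\phi(z)$. All steps below are positive integers, and all arguments stay in the domain.

We use the following fact. If $|\Delta_a\Delta_a\phi|\le\delta$ on $\{0,\dots,n\}$ for all $a$, then $\phi$ is within $\delta$ of its chord. To see this, subtract the chord and let $z$ maximize $|\phi|$, with $z\le n/2$ by symmetry. Then $|\phi(z)|\le|\phi(0)-2\phi(z)+\phi(2z)|\le\delta$.

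For $j\ne l$, let
$$\delta_{jl}=\max_{a,b,z,z'}|\Delta_a\Delta_bf_j(z)-\Delta_a\Delta_bf_l(z')|\le4\omega.$$
For a maximizing choice, the points
$$(z,z'+b),\quad(z+a,z'+a+b),\quad(z+b,z'),\quad(z+a+b,z'+a)$$
form a rectangle with sides $(a,a)$ and $(b,-b)$. Its coefficient is $d=\delta_{jl}/4$.

Put $\delta=\delta_{jl}$ and $\Psi(a,b)=\Delta_a\Delta_bf_j(0)$. For fixed $a,b$, any two values of $\Delta_a\Delta_bf_j$ differ by at most $2\delta$. The fact, applied to $\Delta_bf_j$ with chord slope $\nu_b$, gives
$$|\Psi(a,b)-a\nu_b|\le2\delta\qquad(a+b\le m).$$
Let $k=\lfloor m/2\rfloor$ and $a\le k$. Symmetry of $\Psi$ gives $|k\nu_a-a\nu_k|\le4\delta$. Hence $|\Psi(a,a)-2c_ja^2|\le6\delta$, where $c_j=\nu_k/(2k)$ depends only on $f_j$.

Both $f_j-c_jz^2$ and $f_l-c_jz^2$ thus have second differences at most $8\delta$ in absolute value. By the fact, each is within $8\delta$ of an affine function. Using the coefficient $c_j$ at every target gives $D(f)\le32\sum_{l\ne j}\delta_{jl}$. Averaging over $j$ yields
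$$D(f)\le\frac{64}K\sum_{j<l}\delta_{jl}.$$
A uniformly random maximum matching contains each pair with probability at least $1/K$. Some matching therefore has $\sum\delta_{jl}\ge D(f)/64$. ∎

**Proof of Theorem 2.** Lemmas 2 and 3 give a gap of at least $D(f)/1024$ and a code of size $e^{cD(f)/\omega}/\mathrm{poly}$. Apply Lemma 1 with $\chi=3072\epsilon/D(f)\le1$ and $L=\rho/(2\chi)$, and let $z^\circ$ minimize $f$ on $A$.

Null laws have $R_p(f)\ge f(z^\circ)$. By part 3, $h$-laws have $R_p(f)\le f(z^\circ)-3\epsilon$. The problem is separated, and the value of $n$ gives the claimed bound. ∎

## E Proof of Theorem 3

Write $g_i=g(i)$, and call $g(z_j)$ the *damage* at target $j$.

### Upper bounds

If $m=1$, the utility is affine in $z$, so $D=0$. If $m=2$, then $\sum_jg(z_j)$ is a spherical quadratic. Adding it to $u$ leaves, up to a constant,
$$\sum_j(1-e^{-\theta x_j})g(z_j)\in[0,\theta Bg_2].\tag4$$
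So $D\le\theta Bg_2$. In general $D\le Kg_m$. Apply Theorem 1 in each case. Finally, $(m+1)^K$ evaluations of $G_p(\cdot,1)$ determine $p$, which gives the bound $\mathrm{poly}\cdot e^{CK}$.

### Lower bound in Item 2

**The array.** Let $r$ be the largest even integer at most $K/6$. On each of $r$ pairs use the rectangle
$$\big(1+(s+s')/2,\ 1+(s-s')/2\big).$$
Greedily choose balanced codewords at Hamming distance at least $r/4$. There are at least $2^r/(r+1)$ balanced words, and each choice removes at most $2^re^{-r/8}$. The code therefore has size at least $e^{r/8}/(r+1)$.

Put $d=g_0-2g_1+g_2>0$. Apply Lemma 1 with $\chi=256\epsilon/(\theta dB)\le1$ and $L=\rho/(2\chi)$.

Suppose $c^i$ and $c^j$ differ in a fraction $\lambda$ of positions. By balance, the first coordinates of $z_{ij}$ have mean damage $g_1+(1-\lambda)d/2$. The second coordinates have mean damage $g_1+\lambda d/2$.

**The park.** Form three groups of $2r$ targets, and give all remaining targets count zero.

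- Group 1 holds the second coordinates and $r$ twos. Its mean damage is $a_H=(g_1+g_2)/2$ on $H$. Its minimum on $A$, attained at $z^\circ$, is $a^\circ\ge a_H+d/16$.
- Group 2 holds the first coordinates and $r$ zeros. Its mean damage is at most $a_H$.
- Group 3 holds a fixed vector of zeros and twos with mean damage in $[a^\circ-\zeta-g_2/r,\ a^\circ-\zeta]$, where $\zeta=\chi(a^\circ-a_H)/2$.

Note that $\theta B\zeta\ge8\epsilon$ and $a_H\le a^\circ-2\zeta$. Apply a common uniform cyclic shift within the groups. This maps an array law $p$ to a park law $\tilde p$ and does not increase KL divergence. One evaluation of $G_{\tilde p}$ costs $2r$ evaluations of $G_p$. Total damage is constant on the support, so we may use (4) as the utility.

**Separation.** Spreading the budget over a group of mean damage $a$ earns at least $\theta Ba-\theta^2B^2g_2/(4r)$. Use group 1 for null laws and group 3 for $h$-laws. Since $K\ge C(B+B^2)/\epsilon$, the optimal values are at least
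$$\theta Ba^\circ-\epsilon\qquad\text{and}\qquad\theta B(a^\circ-\zeta)-\epsilon,$$
respectively.

Let $\pi$ put expected effort $b$ on group 1. Under the shift, each target's expected damage equals its group's mean, and $1-e^{-\theta x}\le\theta x$. For a null law, the adversary can play the image of $\delta_{z^\circ}$. The regret is then at least $\theta\zeta(B-b)-\epsilon$.

For an $h$-law, the adversary can play the image of $(1-\chi)\delta_{z^\circ}+\chi\delta_h$. Group 1 then has mean damage $a^\circ-2\zeta$, and the regret is at least $\theta\zeta b-\epsilon$.

Correct outputs thus have $b\ge3B/4$ in the first case and $b\le B/4$ in the second. The problem is separated. Since $L=\Theta(\rho B/\epsilon)$ and $r\ge c\rho B/\epsilon$, the bound follows. ∎

### Lower bound in Item 3

We may assume that $K$ is large and $\epsilon\le c\rho K$, since otherwise the bound is trivial.

**The array.** Let $k=\lfloor K/10\rfloor$. On each of $k$ pairs use the rectangle with corners $(1,1),(2,2),(2,0),(3,1)$. For the total damage, its coefficient has absolute value
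$$d=(g_3-3g_2+3g_1-g_0)/4=\alpha(e^\psi-1)^3/4>0.$$
Apply Lemma 2 to $2kg_3-\sum_jg(z_j)$ with $\omega=d$. We obtain a code of size at least $ce^{k/16}$ for which the total damage on $H$ exceeds that on $A$ by at least $\Delta=kd/4$.

Apply Lemma 1 with $L=\gamma_0\Delta$, where $\gamma_0=\rho/(512\epsilon)$. Let $z^\circ$ maximize total damage on $A$.

**The park.** Take four blocks of $2k$ targets and two groups $P_+,P_-$ of $k$ targets. Place a draw from $p$ in a uniformly random block. Independently draw $\sigma\in\{\pm1\}$ with mean $\mu=\sqrt\rho/4$, and give $P_\sigma$ count three. All other counts are zero. One evaluation for this law $\tilde p$ costs four evaluations of $G_p$.

**Reduction to one variable.** Let $x(y)$ put effort $B/(2k)\pm y/\theta$ on each target of $P_\pm$ and none elsewhere. Its loss on the two groups is
$$J(\cosh y-\sigma\nu\sinh y),\qquad J=ke^{-\theta B/(2k)}(g_3+g_0),\quad\nu=\frac{g_3-g_0}{g_3+g_0}.\tag5$$
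Here $J=\Theta(K)$. For a mixed patrol $\pi$ with expected efforts $B_\pm$ on $P_\pm$, put $y=\theta(B_+-B_-)/(2k)$.

Consider any adversary whose block is uniform and independent of the rest, and for which $|\mathbb E\sigma|\le1/4$. We claim that $x(y)$ does at least as well as $\pi$ against it. By concavity, we may replace $\pi$ by its mean and equalize effort within each group. Then split all other effort, including unused budget, equally between the groups. Per unit of effort, this loses at most $\theta(g_0+(g_3-g_0)/4)$ and gains at least $\theta e^{-\theta B/k}(g_0+3(g_3-g_0)/8)$. The gain is larger when $B\le cK$, which proves the claim.

Set $y'=8\epsilon/(J\mu\nu)$. The condition $\epsilon\le cB\sqrt\rho$ makes $x(y')$ feasible, and $\epsilon\le c\rho K$ gives $y'\le\mu\nu/8$.

**Null laws.** Let the adversary place $z^\circ$ in a uniform block and choose $\mathbb E\sigma=-\mu$. Its divergence is at most
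$$\rho/2+\mu\ln\frac{1+\mu}{1-\mu}\le\rho/2+3\mu^2\le\rho.$$
This is a worst case for $x(0)$, whose loss does not depend on $\sigma$. By (5), any $\pi$ with $y>y'/4$ has regret at least $J\mu\nu y>2\epsilon$.

**$h$-laws.** Let $\tau_\gamma\propto\tilde p\,e^{-\gamma u(x(y'),\cdot)}$. Under this law, the array point, block and sign remain independent, and the block remains uniform.

Since $p(h)e^{\gamma_0\Delta}\ge1$, the array point equals $h$ with probability at least $1/2$ under $\tau_{\gamma_0}$. As $p(h)\le1/72$,
$$D_{\rm KL}(\tau_{\gamma_0}\|\tilde p)\ge\tfrac12\ln72-\ln2>1\ge\rho.$$
By continuity, some $\gamma\in(0,\gamma_0)$ gives divergence exactly $\rho$. This $\tau_\gamma$ attains the minimum in (2) for $\lambda=1/\gamma$, so it is a worst case for $x(y')$.

Its sign has mean $\mu'=\tanh(\operatorname{artanh}\mu-\gamma J\nu\sinh y')$. Therefore
$$\mu\ge\mu'\ge\mu-2\gamma_0J\nu y'=\mu/2.$$
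Comparing with $x(y')$ against $\tau_\gamma$, any $\pi$ with $y\le y'/4$ has regret at least
$$J\big[\cosh y-\cosh y'+\mu'\nu(\sinh y'-\sinh y)\big]\ge J\big[-y'^2+\tfrac38\mu\nu y'\big]\ge2\epsilon.$$

The set $\{y\le y'/4\}$ separates the problem. Since $L=\Theta(\rho K/\epsilon)$, Lemma 1 gives the bound. ∎

## F Proof of Theorem 4

**Lemma 4.** For large $K$, the cube $\{0,1\}^K$ splits into halves $A,H$ such that $H$ is $\lfloor c2^K/K^2\rfloor$-hidden in $A$.

*Proof.* Put $N=2^K$ and $Q=\lfloor cN/K^2\rfloor$. Call a set *realizable* if it equals $\{|\phi|>1\}$ for some linear combination $\phi$ of $Q$ query functions.

On the cube, $t$ can be absorbed into $w$. Each value $\phi(z)$ is then a polynomial of degree at most $K+1$ in $Q(K+1)$ parameters. Warren's theorem, in the form given by Alon (1995), says that $s\ge v$ real polynomials of degree at most $d$ in $v$ variables have at most $(8eds/v)^v$ sign patterns, zeros included. Applied to the $2N$ polynomials $\phi(z)\pm1$, it bounds the number of realizable sets by
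$$(16eN/Q)^{Q(K+1)}\le e^{10cN}.$$

Choose $A$ uniformly among the halves. A fixed $S$ with $|S|\ge N/400$ satisfies $|S\cap A|\le|S|/4$ with probability at most $e^{-N/3200}$, by Hoeffding's inequality. For small $c$, we can therefore fix $A$ so that no realizable set has both properties.

Suppose some span $V$ gives more than $N/200$ points of $H$ leverage above $10^{-4}$. Equip $V$ with the inner product $\sum_A\phi\phi'+\eta\sum_H\phi\phi'$, and let $\phi$ be a standard Gaussian element of $V$. As $\eta\downarrow0$, the variance of $\phi(h)$ increases to $\operatorname{lev}_V(h)$. For small $\eta$, each of these points has $|\phi(h)|>10^{-3}$ with probability at least $0.9$.

By Markov's inequality, at least $N/400$ of them do so with probability at least $0.8$. Also $\sum_A\phi^2\le2Q$ with probability at least $1/2$. In that event, at most $2\cdot10^6Q\le N/1600$ points of $A$ have $|\phi|>10^{-3}$. When both events occur, the realizable set $\{|10^3\phi|>1\}$ contradicts the choice of $A$. ∎

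**The game.** We may assume that $\Gamma$ is large. Take $W=0$ and $L=\Gamma-200$. Let $K$ be largest with $2\kappa\,2^K\le e^L$, where $\kappa=\sqrt{2\ln(100\cdot2^K)}$. Then $\Gamma\le K\le2\Gamma$, $2^K\ge ce^\Gamma/\sqrt\Gamma$, and every $h$-law has $p(h)\ge e^{-L}$.

Split $H$ into nearly equal parts $H_1,\dots,H_K$, and set
$$u(x,z)=M\quad(z\in A),\qquad u(x,z)=Mx_j\quad(z\in H_j).$$
For an $h$-law with $h\in H_j$, putting all effort on target $j$ has value $M$. The adversary can play $(1-\chi)p+\chi\delta_h$ with $\chi=\min\{1,\rho/L\}$.

Let $E_h$ be the set of patrols with expected effort at most $100/K$ on target $j$. Each has regret at least
$$M\chi\Big(1-\frac{100}\Gamma\Big)=\min\Big\{M\Big(1-\frac{100}\Gamma\Big),\ \epsilon\,\frac{\Gamma-100}{\Gamma-200}\Big\}>\epsilon.$$
A patrol exceeds effort $100/K$ on fewer than $K/100$ targets, so it lies in $E_h$ for at least $98\%$ of the points $h$. By Proposition 2 and Lemma 4, an algorithm with fewer than $\lfloor c2^K/K^2\rfloor$ evaluations fails on some $h$-law with probability at least $0.94$. Proposition 1(a) converts this to the bound on scores. ∎

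## G Proofs of Proposition 3 and Corollary 1

**Proposition 3.** Put $\zeta=1/(6\Lambda)$ and $\delta=\zeta e^{-\Lambda}$. Suppose two laws have log-likelihood ratio within $\pm\zeta$ outside an event of probability at most $\delta$ under each. Then their expectations of any function with values in $[e^{-\Lambda},1]$ agree within a factor $e^\zeta+\zeta\le e^{2\zeta}$. We make three comparisons, each costing this factor. In them, $\mathrm{poly}$ refers to $K,m,\Lambda$.

*Smoothing.* For inverse polynomial $v_0\le1$, adding $\mathcal N(0,v_0I)$ changes $F$ by at most $\zeta$, except with probability $\delta$. The same calculation then compares $p$ with $p_{v_0}$.

*Initialization.* Let $v_1=v_0+T\beta^2$. Under both $p_{v_1}$ and $\mathcal N(0,(v_1-v_0)I)$, we have $\|y\|\le\sqrt{v_1}\,\mathrm{poly}$ except with probability $\delta$. On this set, the Gaussian density formula bounds their log-likelihood ratio by $\mathrm{poly}/\sqrt{v_1}$. Fix a polynomial $v_1$ that makes this at most $\zeta$.

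*Discretization.* Started from $p_{v_1}$, the process
$$dY_r=\nabla\log p_{v_1-r}(Y_r)\,dr+dW_r$$
has law $p_{v_0}$ at time $v_1-v_0$. The chain is the same process with its drift frozen on intervals of length $\beta^2$. Since $\|\nabla\log p_v(y)\|\le(\|y\|+m\sqrt K)/v$, Gronwall's inequality gives, for both processes,
$$\sup_r\|Y_r\|\le(v_1/v_0)\big(\|Y_0\|+m\sqrt K+\sup_r\|W_r\|\big).$$
Under either law, except with probability $\delta/2$, this is at most $\mathrm{poly}$, and the driving Brownian motion moves at most $\beta\sqrt{\ln(2T)}\,\mathrm{poly}$ within each step.

On a ball of polynomial radius, the score is polynomially bounded and polynomially Lipschitz in $(y,v)$ for $v\ge v_0$, as differentiation of the posterior mean shows. The difference $b_r$ between the two drifts therefore satisfies
$$I=\int\|b_r\|^2dr\le I_0=\beta^2\ln(2T)\,\mathrm{poly}.$$
Both drifts have linear growth, so Girsanov's theorem applies. The log-likelihood ratio has absolute value at most $|\int b_r\cdot dW_r|+I/2$, and
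$$\Pr\Big(\Big|\int b_r\cdot dW_r\Big|>\zeta/2,\ I\le I_0\Big)\le2e^{-\zeta^2/(8I_0)}.$$
An inverse polynomial $\beta$, with $T=(v_1-v_0)/\beta^2$ an integer, makes this at most $\delta/2$ and gives $I_0\le\zeta$. The three comparisons total $6\zeta=1/\Lambda$.

For the robust values, restricting (2) to $\lambda\in[\eta/\rho,M/\rho]$ loses at most $\eta$. Apply the first claim to $F=\mathbb E_\pi u/\lambda$, with a polynomial $\Lambda\ge M/(\rho\eta)$ that also bounds its range and Lipschitz constant. Each dual objective then changes by at most $\eta$. ∎

**Corollary 1.** Use the sets of Appendix F with $L=\gamma M$, which we may assume is large. Let $f$ equal $M$ on $A$ and $0$ on $H$. Extend it smoothly, with Lipschitz constant $O(M)$, using disjoint bumps at the vertices.

The mean of $f$ under the tilt of $p$ is $M$ for null laws. It is at most $M/2$ for $h$-laws, because $p(h)\ge e^{-\gamma M}$. Apply Proposition 3 to $F=\gamma f$ and to $F=\gamma f+\ln(2/(1+f/M))$, with $\Lambda$ a large multiple of $\gamma M$. Replacing $p$ by $\hat p$ then changes the tilted mean by at most $M/50$.

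With $N=\lceil100C'\rceil$, the estimator has error below $M/5$ with probability at least $3/4$. Comparing its output with $3M/4$ thus distinguishes null laws from $h$-laws. Propositions 1(a) and 2 and Lemma 4 give $NT\ge e^{\gamma M}/\mathrm{poly}(\gamma M)$. Since $T=\mathrm{poly}(\gamma M)$, the bound on $C'$ follows. ∎
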